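\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\linf}{\ell_\infty}
\newcommand{\one}{\mathbf{1}}
\newcommand{\glw}{g_{\ell w}}
\newcommand{\aAD}{\alpha_{A,D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}

\title{The Worst-Case Ratio of Infinite Lewis Weights\\ for Effective Resistance Minimization is $\Theta(\sqrt n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first main theorem of Suliman and Weinstein (2023) asserts that $\linf$-Lewis weights minimize the Kirchhoff index of every tree to within a factor $3.12$. We show that this statement is false, by a tree on $442$ vertices that can be checked by hand. The worst ratio over $n$-vertex trees is in fact $\sqrt n/8+1/2+O(n^{-1/2})$, which also refutes their $O(\log n)$ conjecture. Our upper bound follows from one quadratic inequality, and it recovers the constant $3.12$ for $n\le 430$.

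Their second main theorem, an upper bound $\alpha_{\min}(G)$ on the ratio for every connected graph, is correct. We prove it in full from one application of Cauchy--Schwarz. We also show that $\alpha_{\min}(G)\le\sqrt{n/2}$, so the worst ratio over connected $n$-vertex graphs is $\Theta(\sqrt n)$.
\end{abstract}

\section{Introduction}

The normalized $\linf$-Lewis weights (LW) of a matrix with rows $a_1^T,\dots,a_m^T$ form a probability vector $g$ that maximizes the determinant of $\sum_l g_la_la_l^T$ on the row space. In statistics such a vector is called a \emph{D-optimal design}. An \emph{A-optimal design} minimizes the trace of the inverse instead. Suliman and Weinstein \cite{SW23} asked how well the first design performs on the second objective when the rows are the edges of a graph.

\paragraph{Minimizing Effective Resistances.}
Throughout, $G$ is a connected graph with $n\ge2$ vertices and $m$ edges. Write $R_{ij}(g)$ for the effective resistance between $i$ and $j$ under edge conductances $g$. For graphs, A-optimal design is the Effective Resistance Minimization Problem of Ghosh, Boyd and Saberi \cite{GBS08}:
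\begin{equation}\tag{ERMP}
\cK_G^*:=\min\{\cK_G(g):\ g\ge0,\ \one^Tg=1\},\qquad \cK_G(g):=\sum_{i<j}R_{ij}(g).
\end{equation}
The objective is the \emph{Kirchhoff index}. Ghosh, Boyd and Saberi solved the problem on trees and derived its Lagrange dual. They also showed that uniform weights can lose an unbounded factor on general graphs. Since the Lewis weights $\glw$ are cheap to approximate, \cite{SW23} proposed them as a substitute for the optimum, and studied the ratio
\[
\aAD(G):=\cK_G(\glw)/\cK_G^* .
\]

\subsection{Main Results}

The first main theorem of \cite{SW23} (Theorem~1.3 there) asserts that $\aAD(T)\le3.12$ for every tree $T$. It cannot be proved as stated, because it is false.

\begin{theorem}[Counterexample]\label{thm:counter}
There is a tree $T$ on $442$ vertices with $\aAD(T)>3.14$.
\end{theorem}

No larger constant repairs the statement. In its place we prove an asymptotically sharp bound.

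\begin{theorem}[Trees]\label{thm:trees}
Let $r=n/(2\sqrt{n-1})$. Every tree $T$ on $n\ge 2$ vertices satisfies
\begin{equation}\label{eq:treeUB}
\aAD(T)\le\frac{(1+r)^2}{4r}.
\end{equation}
In particular, $\aAD(T)<3.12$ if $n\le430$. The maximum of $\aAD$ over $n$-vertex trees is
\[
\frac{\sqrt n}{8}+\frac12+O(n^{-1/2}).
\]
\end{theorem}

This also disproves the conjecture that $\aAD(G)=O(\log n)$ for all graphs \cite[Conjecture~1.5]{SW23}.

The second main theorem of \cite{SW23} (Theorem~1.4 there) concerns general graphs. With $L_g$ the weighted Laplacian, put
\[
\alpha_1(g):=\frac{2\Tr L_g^+}{(n-1)^2},\qquad
\alpha_2(g):=\bigl\|\nabla_g\log\alpha_1(g)\bigr\|_\infty .
\]
We write $\alpha_1,\alpha_2$ for the values at $\glw$, and $\alpha_{\min}(G):=\min\{\alpha_1,\alpha_2\}$.

\begin{theorem}[General Graphs]\label{thm:general}
For every connected graph $G$ on $n\ge2$ vertices:
\begin{enumerate}
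\item[(a)] $\aAD(G)\le\alpha_{\min}(G)$.
\item[(b)] $\alpha_1\le\diam(G)$ and $\alpha_2\le\kappa(L_{\glw})$, where $\kappa=\lambda_n/\lambda_2$ is the condition number.
\item[(c)] $\alpha_1\alpha_2\le n/2$, and hence $\aAD(G)\le\alpha_{\min}(G)\le\sqrt{n/2}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the results of \cite{SW23} at full strength. Part (c) makes precise their intuition that $\alpha_1$ and $\alpha_2$ trade off against each other. Together with Theorem~\ref{thm:trees}, it shows that the worst ratio over connected $n$-vertex graphs is $\Theta(\sqrt n)$. We determine the leading constant only for trees.

Finally, \cite{SW23} asked whether $\alpha_{\min}$ is a tight bound on $\aAD$. The next example shows that it is not, and that the bound $\alpha_{\min}\le\sqrt{n/2}$ is asymptotically attained.

\begin{proposition}\label{prop:gap}
There is a sequence of trees with $n\to\infty$, $\aAD\to9/8$ and $\alpha_{\min}\sim\sqrt{n/2}$.
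\end{proposition}

We know of no earlier correction of the tree theorem, and of no earlier statement of part (c).

\section{Technical Overview}

\paragraph{Overview of Theorems \ref{thm:counter} and \ref{thm:trees}.}
On a tree, $\aAD$ is the mean square divided by the squared mean of $m$ numbers in $[1,r]$, one for each edge. This formula appears in \cite{SW23} and rests on the optimal tree weights of \cite{GBS08}. To maximize it, \cite{SW23} use a polarization process, with several local transformations, an invariant edge partition and a termination argument.

We use only the range $[1,r]$. Then \eqref{eq:treeUB} is the reverse Cauchy--Schwarz inequality of P\'olya and Szeg\H{o} \cite{PS25}, a form of Kantorovich's inequality, and we include the short proof of Diaz and Metcalf \cite{DM63}. The bound is nearly attained by a \emph{bowtie}, that is, two stars joined by a path. The idea that bowties are extremal is due to \cite{SW23}. They evaluate a bowtie whose path has linear length, whereas the bad path length is about $2\sqrt n$. Remark~\ref{rem:error} locates the faulty step.

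\paragraph{Overview of Theorem \ref{thm:general}.}
In \cite{SW23}, the bound $\alpha_1$ comes from comparing means of eigenvalues, and $\alpha_2$ comes from computing and then reducing the Lagrange dual of the ERMP. We obtain both by putting two test matrices into one inequality. That inequality is the weak duality bound of \cite{GBS08}, of a kind familiar in optimal design \cite{Puk06}. The simplification is that we prove it directly in one line. Part (c) follows from the maximum principle for potentials.

\paragraph{Organization of this paper.}
Section~\ref{sec:prelim} proves the two standard facts that we need. Section~\ref{sec:trees} treats trees and Section~\ref{sec:general} treats general graphs. No result of \cite{SW23} or \cite{GBS08} is assumed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $b_{ij}=e_i-e_j$, and let $b_l=b_{uv}$ for an edge $l=uv$, oriented arbitrarily. The weighted Laplacian is $L_g=\sum_lg_lb_lb_l^T$, and $L_g^+$ is its pseudo-inverse. Call $g\ge0$ \emph{feasible} if $\one^Tg=1$ and the edges of positive weight connect all vertices. Any other probability vector has $\cK_G(g)=\infty$.

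For feasible $g$, the matrix $L_g$ is positive definite on $\one^\perp$, and $L_gL_g^+=\Pi:=I-\frac1n\one\one^T$. We have $R_{ij}(g)=b_{ij}^TL_g^+b_{ij}$, and we write $R_l(g)=b_l^TL_g^+b_l$. Since $\sum_{i<j}b_{ij}b_{ij}^T=n\Pi$,
\begin{equation}\label{eq:trace}
\cK_G(g)=n\Tr L_g^+ .
\end{equation}

\subsection{Lewis Weights and Effective Resistances}

The vector $\glw$ maximizes $\det(L_g|_{\one^\perp})$ over probability vectors. The maximum is positive, so $\glw$ is feasible.

\begin{fact}[Kiefer--Wolfowitz \cite{KW60}]\label{fact:KW}
$R_l(\glw)\le n-1$ for every edge $l$.
\end{fact}
\begin{proof}
Add $t\ge0$ to the weight of $l$ and renormalize. This multiplies the determinant by $(1+tR_l(\glw))/(1+t)^{n-1}$. By maximality, the derivative of this factor at $t=0$ is nonpositive.
\end{proof}

We use no other property of $\glw$. Our results therefore also hold for any feasible solution of the fixed-point equations $R_l(g)=n-1$, by which \cite{SW23} introduce the Lewis weights.

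\begin{fact}[Maximum principle, see \cite{DS84}]\label{fact:max}
For feasible $g$ and every edge $l$, the entries of $L_g^+b_l$ lie in an interval of length $R_l(g)$.
\end{fact}
\begin{proof}
Let $l=uv$ and $\phi=L_g^+b_l$. Then $L_g\phi=e_u-e_v$ and $\phi_u-\phi_v=R_l(g)$. Suppose that $S=\{i:\phi_i>\phi_u\}$ is nonempty. Since $u\notin S$, an edge of positive weight leaves $S$, and so
\[
0\ \ge\ \sum_{i\in S}(L_g\phi)_i\ =\sum_{ij\in E:\ i\in S,\ j\notin S}g_{ij}(\phi_i-\phi_j)\ >\ 0,
\]
a contradiction. Thus $\phi_u$ is the largest entry. By symmetry, $\phi_v$ is the smallest.
\end{proof}

\section{The ERMP Approximation Ratio of $\linf$-Lewis Weights}

\subsection{The Worst Ratio for Trees}\label{sec:trees}

Let $T$ be a tree, so $m=n-1$. If deleting the edge $l$ leaves components of sizes $n_l$ and $n-n_l$, then $l$ lies on $c_l=n_l(n-n_l)$ paths. This number is the \emph{congestion} of $l$, and $m\le c_l\le n^2/4$. Resistances in series add, so
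\begin{equation}\label{eq:Ktree}
R_l(g)=\frac1{g_l},\qquad \cK_T(g)=\sum_l\frac{c_l}{g_l}.
\end{equation}
By Fact~\ref{fact:KW}, each of the $m$ Lewis weights is at least $1/m$. Hence all equal $1/m$, and $\cK_T(\glw)=m\sum_lc_l$. For any feasible $g$, Cauchy--Schwarz gives $\sum_lc_l/g_l\ge(\sum_l\sqrt{c_l})^2$, with equality when $g_l$ is proportional to $\sqrt{c_l}$. Therefore
\begin{equation}\label{eq:ratio}
\aAD(T)=\frac{m\sum_lc_l}{\bigl(\sum_l\sqrt{c_l}\bigr)^2}=\frac{m\sum_lx_l^2}{\bigl(\sum_lx_l\bigr)^2},
\qquad\text{where } x_l:=\sqrt{c_l/m}\in[1,r].
\end{equation}

The bowtie $B(p,q)$ is a path with $p$ edges, with $\lfloor q/2\rfloor$ leaves attached to one end and $\lceil q/2\rceil$ to the other. It has $n=p+q+1$ vertices. Each of the $q$ attached edges has congestion $m$. The $i$th path edge has $\lfloor q/2\rfloor+i$ vertices on one side, so its congestion is
\begin{equation}\label{eq:bowtie}
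\frac{n^2}{4}-j^2,\qquad\text{where } j=\lfloor q/2\rfloor+i-\frac n2\ \text{ and }\ |j|\le\frac p2 .
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:counter}}

Take $T=B(39,402)$, so that $n=442$ and $m=441=21^2$. The path edges have congestions $221^2-j^2$ for $j=-19,\dots,19$, and $\sum_jj^2=4940$. Thus
\begin{align*}
\sum_lc_l&=402\cdot441+39\cdot221^2-4940=2{,}077{,}141,\\
\sum_l\sqrt{c_l}&\le402\cdot21+39\cdot221=17{,}061 .
\end{align*}
By \eqref{eq:ratio},
\[
\aAD(T)\ge\frac{441\cdot2{,}077{,}141}{17{,}061^2}=\frac{916{,}019{,}181}{291{,}077{,}721}>3.14 .
\]
Explicitly, weights proportional to $21$ on the leaf edges and $221$ on the path edges beat the Lewis weights by at least this factor. \qed

\subsubsection{Proof of Theorem \ref{thm:trees}}

\paragraph{Upper bound.}
Since $(x_l-1)(r-x_l)\ge0$, we have $x_l^2+r\le(1+r)x_l$. Summing over the edges and applying AM--GM gives
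\[
2\sqrt{rm\sum_lx_l^2}\ \le\ \sum_lx_l^2+rm\ \le\ (1+r)\sum_lx_l .
\]
Squaring and using \eqref{eq:ratio} proves \eqref{eq:treeUB}.

The bound equals $\frac r4+\frac12+\frac1{4r}$, which is $\frac{\sqrt n}8+\frac12+O(n^{-1/2})$. It increases with $r\ge1$. For $n\le430$ we have $r<10.381$, so the bound is below $3.12$.

\paragraph{Lower bound.}
For large $n$, take $T=B(p,q)$ with $p=\lceil2\sqrt n\,\rceil$ and $q=m-p$. The leaf edges have $x_l=1$. By \eqref{eq:bowtie}, the path edges have $x_l=r(1-O(1/n))$. So, up to a factor $1+O(1/n)$, the ratio \eqref{eq:ratio} equals
\[
\frac{(q+p)(q+pr^2)}{(q+pr)^2}
=1+\frac{pq(r-1)^2}{(q+pr)^2}
=\frac{(1+r)^2}{4r}-\frac{(r-1)^2}{4r}\left(\frac{q-pr}{q+pr}\right)^2 .
\]
Both $q$ and $pr$ are $n+O(\sqrt n)$, so the last square is $O(1/n)$. As $r=\Theta(\sqrt n)$, this tree attains \eqref{eq:treeUB} up to an additive $O(n^{-1/2})$. \qed

\begin{remark}[Where the earlier proof fails]\label{rem:error}
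The argument of \cite{SW23} ends by embedding an arbitrary bowtie in one whose path and stars have equal size. It then applies their Claim~4.3, that $T\subset T'$ implies $\aAD(T)\le\aAD(T')$. The proof of that claim uses $\cK_{T'}^*\le\cK_T^*$. This inequality is valid when edges are added on a fixed vertex set, but not when vertices are added.

The claim itself is false. The path on four vertices has congestions $3,4,3$, so its ratio exceeds $1$. Attach $N$ leaves to one of its vertices. The new edges have $x_l=1$ and the three old edges have $x_l=O(1)$, so the ratio tends to $1$ as $N\to\infty$.
\end{remark}

\subsection{Upper Bounds for General Graphs}\label{sec:general}

\begin{lemma}\label{lem:CS}
For every feasible $g$ and every symmetric matrix $X$ with $X\one=0$,
\[
(\Tr X)^2\le\Tr L_g^+\cdot\max_l\|Xb_l\|^2 .
\]
\end{lemma}
\begin{proof}
Write $X=(L_g^+)^{1/2}\cdot L_g^{1/2}X$. Cauchy--Schwarz for the trace inner product gives
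\[
(\Tr X)^2\le\Tr L_g^+\cdot\Tr(XL_gX)=\Tr L_g^+\cdot\sum_lg_l\|Xb_l\|^2 ,
\]
and $g$ is a probability vector.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:general}}

Write $L=L_{\glw}$. Differentiating the inverse on $\one^\perp$ gives $\partial L_g^+/\partial g_l=-L_g^+b_lb_l^TL_g^+$. Hence
\begin{equation}\label{eq:alphas}
\alpha_1=\frac{2\Tr L^+}{(n-1)^2},\qquad \alpha_2=\frac{\max_l\|L^+b_l\|^2}{\Tr L^+}.
\end{equation}

\emph{(a)} Let $g$ be optimal for the ERMP, so that $\aAD(G)=\Tr L^+/\Tr L_g^+$ by \eqref{eq:trace}. Lemma~\ref{lem:CS} with $X=\Pi$ and with $X=L^+$ gives
\[
(n-1)^2\le2\Tr L_g^+\qquad\text{and}\qquad(\Tr L^+)^2\le\Tr L_g^+\cdot\max_l\|L^+b_l\|^2 .
\]
These are the inequalities $\aAD(G)\le\alpha_1$ and $\aAD(G)\le\alpha_2$.

\medskip
\emph{(b)} By Facts~\ref{fact:KW} and~\ref{fact:max}, the entries of each $L^+b_l$ lie in an interval of length $n-1$. Orient a shortest path $P$ from $i$ to $j$ so that $b_{ij}=\sum_{l\in P}b_l$. Then
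\[
R_{ij}(\glw)=\sum_{l\in P}b_{ij}^TL^+b_l\le(n-1)\diam(G).
\]
Summing over pairs and using \eqref{eq:trace} gives $\alpha_1\le\diam(G)$. Next, as in \cite{SW23},
\[
\|L^+b_l\|^2\le\frac{b_l^TL^+b_l}{\lambda_2(L)}\le\frac{n-1}{\lambda_2(L)}
\qquad\text{and}\qquad
\Tr L^+\ge\frac{n-1}{\lambda_n(L)} .
\]
So $\alpha_2\le\kappa(L)$.

\medskip
\emph{(c)} We use Popoviciu's bound on a variance in terms of the range. Let $\mu_l$ be the midpoint of the interval in (b). Since $L^+b_l\perp\one$,
\[
\|L^+b_l\|^2\le\|L^+b_l-\mu_l\one\|^2\le\frac{n(n-1)^2}{4}.
\]
By \eqref{eq:alphas}, $\alpha_1\alpha_2=2\max_l\|L^+b_l\|^2/(n-1)^2\le n/2$. \qed

\subsubsection{Proof of Proposition \ref{prop:gap}}

Start with one edge, and attach $k$ paths of $k$ edges each to each of its endpoints. Then $n=2k^2+2$. The central edge has the largest congestion, $n^2/4$. For each $i=1,\dots,k$ there are $2k$ edges of congestion $i(n-i)=in(1-O(1/k))$. As $k\to\infty$,
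\[
\sum_lc_l\sim nk^3,\qquad\sum_l\sqrt{c_l}\sim\tfrac43\sqrt n\,k^{5/2},
\]
so \eqref{eq:ratio} gives $\aAD\to9/8$. On the other hand, \eqref{eq:trace} and \eqref{eq:Ktree}, evaluated and differentiated at $g_l=1/m$, give
\[
\alpha_1=\frac{2\sum_lc_l}{nm}\sim k,\qquad \alpha_2=\frac{m\max_lc_l}{\sum_lc_l}\sim k .
\]
Since $k\sim\sqrt{n/2}$, the proposition follows. \qed

\end{document}
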